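\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,natbib}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{remark}{Remark}[section]
\newcommand{\E}{\mathrm{E}}
\newcommand{\Prob}{\mathrm{P}}
\newcommand{\ee}{\mathrm{e}}
\newcommand{\eps}{\varepsilon}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\hg}{\widehat g}

\begin{document}

\noindent{\textbf{\Large How Many Lags Does a Portmanteau Test Need?\\[1mm] Exact Asymptotic Size for ARMA Models}}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\section*{\centering\small Highlights}
\begin{itemize}
\item The limiting size of the Ljung--Box and mixed portmanteau tests is found over the whole ARMA parameter space, including unit roots and common roots.
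\item If the model has both an AR and an MA part, every fixed number of lags $m\ge p+q$ gives limiting size one.
\item The tests are uniformly valid exactly when the number of lags grows faster than $(\log n)^2$, or than $(\log\log n)^2$ if $\min(p,q)=1$.
\item Monte Carlo critical values do not remove the failure.
\end{itemize}

\begin{abstract}
This article determines when residual portmanteau tests control the type I error probability uniformly over the ARMA$(p,q)$ model. The model is fitted by conditional Gaussian quasi-maximum likelihood, and the innovations are independent with eight finite moments. Let $\lambda_n$ be $0$, $2\log\log n$ or $2\lfloor d/2\rfloor\log n$ according as $d=\min(p,q)$ is zero, one or larger. Estimation inflates the statistic by at most $\lambda_n$, to first order, and stationary models with nearly cancelling roots attain this bound. For a test of nominal level $\alpha$ that combines $\kappa$ correlation sequences over $m\to\infty$ lags, $m\le n^{3/5}$, the limiting size is $\Phi\{\nu-\Phi^{-1}(1-\alpha)\}$, where $\nu=\lim\lambda_n/\sqrt{2\kappa m}$. In particular, the common choice $m\approx\log n$ has limiting size one for ARMA$(2,2)$ models, whereas $m\approx\sqrt n$ is uniformly valid for all orders. For ARMA$(1,1)$ and ARMA$(2,2)$ models, the parametric bootstrap fails together with the chi-square approximation.
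\end{abstract}

\noindent{\it Keywords:} ARMA models; Asymptotic size; Ljung--Box test; Mixed portmanteau tests; Monte Carlo tests; Root cancellation; Weak identification.

\section{Introduction}

The usual check of a fitted ARMA model is the portmanteau test of \cite{BP} and \cite{LB}, which sums the first $m$ squared residual autocorrelations. \cite{ML} applied the same idea to squared residuals, and \cite{PV} to cross-correlations between powers of the residuals. Mixed statistics that combine these components were proposed by \cite{WL} and \cite{Mahdi}.

The null theory of these tests treats an identified parameter in the interior of the parameter space. \cite{HL} gave a precise account of the chi-square approximation for large fixed $m$. \cite{Hong} obtained a normal limit when $m$ grows with the sample size $n$. \cite{FRZ} and \cite{Shao} allowed dependent errors. In this theory, estimation changes the statistic by a bounded amount, and no particular growth rate of $m$ is needed to absorb the change.

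A user does not know that the parameter is well identified. For this reason, \cite{Mahdi} examined his chi-square approximation on the model $z_t=0.9z_{t-1}+\eps_t-0.88\eps_{t-1}$, whose roots nearly cancel and lie near the unit circle. The same article uses both a square-root rule and a logarithmic rule for $m$, and it suggests Monte Carlo tests when the approximation is in doubt. This raises the question of whether the tests keep their level over all such extreme cases, and whether the answer depends on the rule for $m$.

Root cancellation has been studied for other purposes. \cite{Hannan82} found a nonstandard limit for the likelihood ratio between white noise and an ARMA$(1,1)$ model. The ratio diverges if the roots may approach the unit circle, and this observation is the origin of the mechanism used below. \cite{DG} derived likelihood ratio limits for overfitted models of general order. \cite{AC} found the asymptotic size of tests about the coefficients of an ARMA$(1,1)$ model with nearly cancelling roots, on a compact parameter set. \cite{WI} showed that standard software often misses the global maximum of the ARMA likelihood, and gave an algorithm that searches for it. To our knowledge, the size of a portmanteau test over the whole ARMA parameter space has not been determined.

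In this article, we find its limit. When the roots nearly cancel, the best-fitting model may ignore a real but weak autocorrelation and spend its parameters on chance peaks of the periodogram. The ignored autocorrelation stays in the residuals, and the test rejects a correctly specified model. We compute the largest possible effect, with its exact constant. This gives a necessary and sufficient condition on $m$ for uniform validity, and a formula for the size at the critical rate. No identification condition is imposed, and roots of any multiplicity may lie on the unit circle.

Section~\ref{sec:model} gives the model and its assumptions. Section~\ref{sec:size} states the results on size, and Section~\ref{sec:mc} treats Monte Carlo tests. Section~\ref{sec:concl} contains concluding remarks. All proofs are in the Appendix.

\section{The time series model and its assumptions}\label{sec:model}

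Let $\cP_k$ be the set of real polynomials $\prod_{i=1}^k(1-b_ix)$ with all $|b_i|\le1$. We call the $b_i$ \emph{inverse roots}. For fixed $p,q\ge0$, the compact set $\Theta=\cP_p\times\cP_q$ is the closure of the stationary and invertible region. The null hypothesis is that $z_1,\dots,z_n$ satisfy
\[
\phi_0(B)z_t=\theta_0(B)\eps_t,\qquad \vartheta_0=(\phi_0,\theta_0)\in\Theta,
\]
where $B$ is the backshift operator. The $\eps_t$ are i.i.d., with a fixed law that has mean zero, positive variance and $\E\eps_t^8<\infty$. For tests that involve squared residuals, we also assume $\E\eps_t^3=0$ and $\mathrm{Var}(\eps_t^2)>0$, so that the components of the statistic are uncorrelated. All procedures below are scale invariant, and we take $\E\eps_t^2=1$.

The parameter $\vartheta_0$ may depend on $n$. We consider two sampling schemes.
\begin{description}
\item[(Z)] The initial values are zero, and $\vartheta_0$ is any point of $\Theta$.
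\item[(S)] The series is stationary, and all inverse roots of $\phi_0$ and $\theta_0$ have modulus at most a fixed $\varrho<1$.
\end{description}

For $\vartheta=(\phi,\theta)\in\Theta$, the residuals solve $\theta(B)e_t(\vartheta)=\phi(B)z_t$, with zeros in place of all values before time one. The conditional Gaussian quasi-maximum likelihood estimator $\widehat\vartheta=(\widehat\phi,\widehat\theta)$ is any measurable minimizer over $\Theta$ of
\[
S(\vartheta)=\sum_{t=1}^ne_t(\vartheta)^2 .
\]
Under (Z) we have $e(\vartheta_0)=\eps$. Under (S) we have $e(\vartheta_0)=\eps+y$, where $\sup_t|y_t|/\varrho_1^t=O_p(1)$ and $\varrho_1=(1+\varrho)/2$. With $y=0$ under (Z), both schemes give
\begin{equation}\label{eq:g}
e(\vartheta)=\{1+g(B)\}(\eps+y),\qquad
g(x)=\frac{\phi(x)\theta_0(x)}{\theta(x)\phi_0(x)}-1=\sum_{j\ge1}g_jx^j,
\end{equation}
where all sequences start at time one. We write $\hg$ for the function $g$ associated with $\widehat\vartheta$.

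\section{The size of the portmanteau tests}\label{sec:size}

Let $\widehat r_{(r,s)}(k)$ be the usual mean-corrected sample correlation between $e_t(\widehat\vartheta)^r$ and $e_{t-k}(\widehat\vartheta)^s$. Fix a set $\mathcal A\subset\{1,2\}^2$ that contains $(1,1)$, let $\kappa$ be its cardinality, and define
\[
Q_{rs}=n(n+2)\sum_{k=1}^m\frac{\widehat r_{(r,s)}^{\,2}(k)}{n-k},\qquad
T_m=\sum_{(r,s)\in\mathcal A}Q_{rs}.
\]
For $\kappa=1$ this is the Ljung--Box statistic. The sum $Q_{11}+Q_{22}$ is a statistic of \cite{WL}. The sums $Q_{11}+Q_{22}+Q_{12}$ and $Q_{11}+Q_{22}+Q_{21}$ are the statistics $C_{12}$ and $C_{21}$ of \cite{Mahdi} with the identity as weight matrix, which is the approximation given there for ARMA models.

The test rejects when $T_m$ exceeds the $1-\alpha$ quantile of $\chi^2_{\kappa m-k_0}$. Here $\alpha\in(0,1)$, and $k_0<\kappa m$ is a fixed integer such as $0$, $p+q$ or $p+q+1$. Throughout, $1\le m=m_n\le n^{3/5}$. The size of the test under (Z) is
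\[
\alpha_n=\sup_{\vartheta_0\in\Theta}\Prob_{\vartheta_0}(\text{the test rejects}).
\]
Put $d=\min(p,q)$ and
\[
\lambda_n=\begin{cases}0,&d=0,\\ 2\log\log n,&d=1,\\ 2\lfloor d/2\rfloor\log n,&d\ge2.\end{cases}
\]

\begin{theorem}\label{thm:size}
Under the assumptions of Section~\ref{sec:model}, the following statements hold.
\begin{itemize}
\item[(a)] If $m\to\infty$ and $\lambda_n/\sqrt{2\kappa m}\to\nu\in[0,\infty]$, then
$\alpha_n\to\Phi\{\nu-\Phi^{-1}(1-\alpha)\}$.
\item[(b)] If $d\ge1$ and $p+q\le m=o(\lambda_n^2)$, then $\alpha_n\to1$.
\item[(c)] If $m\to\infty$ and $\lambda_n^2=o(m)$, then the rejection probability tends to $\alpha$ uniformly in $\vartheta_0\in\Theta$.
\end{itemize}
In particular, for $d\ge1$ and $m\ge p+q$, we have $\alpha_n\to\alpha$ if and only if $m/\lambda_n^2\to\infty$. Under (S), part (c) holds for every $\varrho$, part (b) holds for $\varrho$ close to one, and the limit in (a) is approached as $\varrho\uparrow1$.
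\end{theorem}

Table~\ref{tab} applies the theorem to the usual rules for $m$.

\begin{table}[h]
\centering
\caption{\label{tab}Limiting size of the test with nominal level $\alpha$.}
\begin{tabular}{lccc}
\toprule
&fixed $m\ge p+q$&$m=\lfloor\log n\rfloor$&$m=\lfloor\sqrt n\rfloor$\\
\midrule
$\min(p,q)=1$&$1$&$\alpha$&$\alpha$\\
$\min(p,q)\ge2$&$1$&$1$&$\alpha$\\
\bottomrule
\end{tabular}
\end{table}

Theorem~\ref{thm:size} follows from a description of the estimation effect. Let $T_m^0$ be the statistic computed from the innovations, and let
\[
\Delta_m=n\sum_{k=1}^m\hg_k^{\,2}
\]
measure the error of the fitted model in the first $m$ lags.

\begin{theorem}\label{thm:infl}
Consider either sampling scheme.
\begin{itemize}
\item[(i)] If $m+\lambda_n\to\infty$, then along every sequence of true parameters,
\[
T_m=T_m^0+\Delta_m+o_p(\sqrt m+\lambda_n),\qquad
\Delta_m\le\lambda_n+o_p(\sqrt m+\lambda_n).
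\]
\item[(ii)] Let $d\ge1$ and $\delta\in(0,1)$. There are $\varrho<1$, $c>0$ and a sequence of true parameters, with inverse roots of modulus at most $\varrho$, such that $\Prob(\Delta_{p+q}\ge c\lambda_n)\to1$ and, whenever $m\to\infty$, $\Prob\{\Delta_m\ge(1-\delta)\lambda_n\}\to1$.
\end{itemize}
\end{theorem}

The proofs are given in the Appendix. The main step shows that $T_m-T_m^0$ equals the increase in the sum of squares caused by the first $m$ coefficients of $\hg$. Since $S(\widehat\vartheta)\le S(\vartheta_0)$, this increase must be offset by the later coefficients. A conjugate pair of roots near the unit circle can choose among about $n$ frequencies, and so can lower the sum of squares by $2\log n$. A real root can choose among about $\log n$ time scales, and can lower it by $2\log\log n$. These amounts give $\lambda_n$. The models in (ii) carry a signal slightly smaller than $\lambda_n$, and the estimator abandons almost all of it.

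\begin{remark}
Only $Q_{11}$ is inflated, but the other components widen the null distribution. At the critical rate, a mixed test with $\kappa=3$ therefore has the same limiting size as a Ljung--Box test with three times as many lags. No fixed correction $k_0$ of the degrees of freedom affects the limit.
\end{remark}

\section{Monte Carlo significance tests}\label{sec:mc}

The Monte Carlo test \citep{LinM} replaces the chi-square quantile by a simulated one. We generate a series from $\widehat\vartheta$ with Gaussian innovations and zero initial values, fit the model again, and compute the statistic $T_m^*$. The test rejects when $T_m$ exceeds the $1-\alpha$ quantile of $T_m^*$ given the data. The next theorem shows that this test fails too. It also shows that, for the two lowest mixed orders, the failure does not require a specially constructed model.

\begin{theorem}\label{thm:mc}
Let $p=q\in\{1,2\}$ and $p\le m=o(\lambda_n^2)$. Take any sequence of true parameters with inverse roots of modulus at most $\varrho<1$ such that $\theta_0(x)/\phi_0(x)=1+\sum_{j\ge1}\psi_jx^j$ satisfies
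\[
\frac n{\lambda_n}\sum_{j\ge1}\psi_j^2\to c_0\in(0,1).
\]
Under either sampling scheme, the moduli of all inverse roots of $\widehat\theta$ tend to one in probability, and
\[
T_m=\kappa m+n\sum_{k=1}^m\psi_k^2+o_p(\lambda_n),\qquad T_m^*=\kappa m+o_p(\lambda_n).
\]
Both the chi-square test and the Monte Carlo test reject with probability tending to one.
\end{theorem}

The proof is given in the Appendix. The fitted model has lost the short-range correlation that causes the rejection, so series simulated from it cannot reproduce the effect.

\section{Conclusions}\label{sec:concl}

For pure AR or pure MA models, any slowly growing number of lags gives a uniformly valid test. For mixed models, the number of lags must exceed an explicit threshold. Below it, a true model can be rejected almost always, and Theorem~\ref{thm:mc} shows that resampling from the fitted model is not a remedy. Above it, the ordinary critical values are correct over the entire closed parameter space. Among the usual rules, our results support $m\approx\sqrt n$.

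The results have limits. They concern the global maximizer of the conditional Gaussian likelihood for a zero-mean model. We have not treated the exact Gaussian likelihood, local maximizers or GARCH errors. The statements are asymptotic, and we report no simulations. Since $\log\log n$ grows so slowly, the limits for $d=1$ should not be read as finite-sample approximations.

\section{Appendix}

\subsection{Notation}

All limits are along a sequence of true parameters, and we write $\lambda=\lambda_n$. The constants $c,C$ may change from line to line, but do not depend on $n$ or on the true parameter. ``With high probability'' means with probability tending to one. We write $X=O^*(a_n)$ if $|X|\le a_n(\log n)^C$ with high probability. The symbols $|\cdot|$, $|\cdot|_1$, $|\cdot|_\infty$ and $\langle\cdot,\cdot\rangle$ denote the $\ell^2$, $\ell^1$ and $\ell^\infty$ norms and the inner product.

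A \emph{filter} is a real power series $g=\sum_{j\ge1}g_jx^j$. It acts on $\mathbb R^n$ as the lower triangular Toeplitz matrix with $(g\eps)_t=\sum_{j<t}g_j\eps_{t-j}$. Define
\[
\|g\|_s^2=\sum_jg_j^2\ee^{-2js},\qquad \|g\|=\sqrt n\,\|g\|_{1/n}.
\]
Thus $\|g\|_s^2$ is the mean of $|g(x)|^2$ on the circle $|x|=\ee^{-s}$. Rows and columns of the matrix $g$ have norm at most $\ee\, n^{-1/2}\|g\|$. By the Cauchy--Schwarz inequality,
\begin{equation}\label{eq:sup}
\sup_{|x|\le \ee^{-s'}}|g(x)|\le\|g\|_s\{2(s'-s)\}^{-1/2},\qquad s'>s .
\end{equation}
Put $M(g)=\langle\eps,g\eps\rangle$, $V(g,h)=\langle g\eps,h\eps\rangle$, $V(g)=V(g,g)$ and
\[
\Gamma(g)=|\eps|^2-|\eps+g\eps|^2=-2M(g)-V(g),\qquad \Omega(g)=|M(g)|+|g\eps|.
\]
We call $\Gamma$ the \emph{gain}. Note that $\Omega$ is a seminorm.

Let $\cG$ be the set of filters \eqref{eq:g}. It lies in the set $\cR$ of filters $P/Q$ with $\deg P\le2(p+q)$ and $Q\in\cP_{2(p+q)}$. Given $\vartheta$, let $\chi=\theta$ if $q\le p$ and $\chi=\phi$ otherwise, so that $\chi\in\cP_d$. Finally, $g^-=\sum_{j\le m}g_jx^j$ and $g^+=g-g^-$.

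We first truncate the innovations. Let $a=\E(\eps_1\mathbf 1\{|\eps_1|\le n^{1/8}\})=o(n^{-7/8})$. Independently for each $t\le n$, replace $\eps_t$ by $-\mathrm{sign}(a)n^{1/8}$ with probability $|a|/(n^{1/8}+|a|)$, and by $\eps_t\mathbf 1\{|\eps_t|\le n^{1/8}\}$ otherwise. The new variables have mean zero, and with high probability none of them differs from the old one. After rescaling, we may therefore assume that the variance is one, that the eighth moment is bounded, and that
\[
|\eps_t|\le2n^{1/8},\qquad \E\eps_t^3=O(n^{-5/8})\ \text{ if }\kappa>1 .
\]
Only Lemma~\ref{lem:clt} uses the original innovations.

\subsection{Rational filters}

\begin{lemma}\label{lem:double}
For $g\in\cR$ and $0<s'\le s\le1$, we have $\|g\|_{s'}\le C(s/s')^C\|g\|_s$. Moreover, there is a constant $C_0$ such that $\sum_{j\le L}g_j^2\ge\frac12\|g\|_{C_0/L}^2$ for all $L\ge C_0$.
\end{lemma}

\begin{proof}
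For the first claim it suffices to treat $s'=s/2$ and iterate. Write $g=P/Q$, and divide the angles into intervals of length between $s$ and $2s$. Each interval gives an inner arc of radius $\ee^{-s}$ and an outer arc of radius $\ee^{-s/2}$. Their union has diameter at most $Cs$, and $|1-bx|\ge cs$ on it when $|b|\le1$. Hence $|Q|$ varies by a bounded factor on the union.

The inner arc contains $2(p+q)+1$ points, at mutual distances at least $cs$, at which $|P|^2$ is at most $C$ times its mean over that arc. Lagrange interpolation at these points bounds $|P|^2$ on the outer arc by $C$ times the same mean. Summing over the intervals proves the first claim. The second follows from
\[
\sum_{j>L}g_j^2\ee^{-2js}\le \ee^{-Ls}\|g\|_{s/2}^2\le C\ee^{-Ls}\|g\|_s^2 .\qedhere
\]
\end{proof}

A set of filters has \emph{complexity} $N$ if, for all $A\ge1$ and $0<\eta\le1$, its part in the ball $\|g\|\le A$ can be covered by $N(CA/\eta)^C$ balls of radius $\eta$. Complexities add under finite unions.

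\begin{lemma}\label{lem:cover}
(i) For $0<s,\eta\le1$, the set $\{g\in\cR:\|g\|_s\le1\}$ can be covered by $\{C/(s\eta)\}^C$ balls of radius $\eta$ in the norm $\|\cdot\|_s$.

(ii) Let $K\ge1$. Consider the $g\in\cG$ for which the inverse roots of $\chi$ consist of $j_1$ real numbers, $j_2$ conjugate pairs, and further roots of modulus at most $1-1/K$. This set has complexity $K^d(\log n)^{j_1}n^{j_2}$.
\end{lemma}

\begin{proof}
Suppose that the inverse roots of $Q$ and $Q'$ can be matched so that
\begin{equation}\label{eq:match}
|b-b'|\le\eta(1-\ee^{-s}|b|),\qquad\eta\le1/2 .
\end{equation}
Then $|Q/Q'-1|\le C\eta$ on $|x|=\ee^{-s}$, so $\|P/Q-P/Q'\|_s\le C\eta\|P/Q\|_s$. For fixed $Q'$, the filters $P/Q'$ form a linear space of bounded dimension, whose unit ball is covered by $(C/\eta)^C$ balls. It remains to count the denominators.

Group the inverse roots by the dyadic size of $1-\ee^{-s}|b|$. To satisfy \eqref{eq:match}, a real root needs $C\eta^{-1}\log(2/s)$ values of $b'$, and a conjugate pair needs $C\eta^{-2}/s$ values. A root or pair of modulus at most $1-1/K$ needs $C\eta^{-2}K$ values. This proves (i). Taking $s=1/n$ and $Q=\theta\phi_0$, with $\phi_0$ fixed, proves (ii) when $\chi=\theta$.

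Now let $\chi=\phi$, and put $s=3A^2/n$. If $s>1$, then (i) already gives $(CnA/\eta)^C\le(CA/\eta)^{C'}$ balls. Let $s\le1$. If $\|g\|\le A$, then \eqref{eq:sup} gives $|g(x)|\le1/2$ for $|x|\le\ee^{-s}$. The filter $\widetilde g=1/(1+g)-1$ has denominator $\phi\theta_0$, and $\|\widetilde g\|_s\le2\|g\|_s$. For two such filters, $g-h=(1+g)(1+h)(\widetilde h-\widetilde g)$. Lemma~\ref{lem:double} now gives
\[
\|\widetilde g\|\le CA^C,\qquad \|g-h\|\le CA^C\|\widetilde g-\widetilde h\|.
\]
We cover the filters $\widetilde g$ by the previous argument and transfer the cover back.
\end{proof}

In particular, $\cG$ has a complexity $N$ with
\begin{equation}\label{eq:N}
N=1\quad\text{if }d=0,\qquad 2\log N=\lambda+O(\log\lambda)\quad\text{if }d\ge1 .
\end{equation}

\begin{lemma}\label{lem:eval}
Let $F(x)=xP(x)/\prod_{i=1}^k(1-b_ix)$, where $\deg P<k$ and $|b_i|\le1$. For $|a|<\ee^{-s}$,
\[
|F(a)|^2\le\|F\|_s^2\sum_{i=1}^k\frac{1-\ee^{-2s}|b_i|^2}{|1-b_ia|^2}.
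\]
\end{lemma}

\begin{proof}
Let $\mathcal B$ be the Blaschke product with zeros $w_i=\ee^{-s}\bar b_i$. The function $F(\ee^{-s}x)/x$ has norm $\|F\|_s$ in the Hardy space $H^2$ and is orthogonal to $\mathcal BH^2$. The reproducing kernel of this orthogonal complement has diagonal
\[
\frac{1-|\mathcal B(x)|^2}{1-|x|^2}\le\sum_i\frac{1-|w_i|^2}{|1-\bar w_ix|^2}.
\]
Evaluate at $x=\ee^sa$.
\end{proof}

\subsection{Probability bounds}

For a martingale $X$ with increments bounded by $U$ and predictable variation $\langle X\rangle$, \cite{Freedman} proved that
\[
\Prob(|X|\ge t,\ \langle X\rangle\le v)\le2\exp\{-t^2/(2v+2Ut/3)\}.
\]
The same bound holds for the norm of a sum of independent centered vectors with norms at most $U$ and total second moment at most $v$ \citep{Pinelis}. We call both results Bernstein's inequality. Below, $\zeta$ denotes either $(\eps_t)$ or $(\eps_t^2-1)$.

\begin{lemma}\label{lem:tail}
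Let $H$ be a fixed $n\times n$ matrix whose rows and columns have norm at most $n^{-1/2}$. For $1\le x\le n^{1/10}$,
\[
\Prob\big(|H\eps|+|\eps^\top H\zeta-\E\eps^\top H\zeta|>Cx\big)\le C\ee^{-x},\qquad
\Prob\big(|H\eps|_\infty>Cxn^{-3/8}\big)\le2n\ee^{-x}.
\]
In particular, $\Prob\{\Omega(g)>Cx\|g\|\}\le C\ee^{-x}$ for every filter $g$.
\end{lemma}

\begin{proof}
The second bound is Bernstein's inequality for each coordinate. The same inequality shows that, outside an event of probability $C\ee^{-x}$,
\[
|H\zeta|^2\le Cx,\qquad |H\eps|_\infty\le n^{-1/4},\qquad |H\zeta|_\infty\le n^{-1/8}.
\]
These bounds also apply to the triangular parts of $H$ and of $H^\top$. Split $\sum_{s,t}H_{st}\eps_s\zeta_t$ into the parts $s>t$, $s<t$ and $s=t$. The first two are martingales. After stopping them when the displayed bounds fail, their increments are at most $C$ and their predictable variations at most $Cx$. The third is a sum of bounded independent terms with bounded total variance. Apply Bernstein's inequality to each part.
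\end{proof}

\begin{lemma}\label{lem:unif}
For any $C'$, there is an event $\cE$ of probability at least $1-n^{-C'}$ on which, for all $g\in\cR$, for $g'$ equal to $g$ or to a truncation $\sum_{j\le L}g_jx^j$, and for all filters $h$,
\begin{gather}
\Omega(g)\le C\|g\|\log n,\qquad |g\eps|_\infty+|g^\top\eps|_\infty\le C\|g\|n^{-3/8}\log n,\label{eq:u1}\\
\Big|V(h,g')-\sum_{k<n}(n-k)h_kg_k'\Big|\le C\|g\|\,|h|_1\log n .\label{eq:u2}
\end{gather}
With high probability, for all $g\in\cR$, $u=g\eps$ and $1\le k<n$, the four sums
\begin{equation}\label{eq:u3}
\sum_tu_t\zeta_{t-k}-(n-k)g_k\E(\eps_1\zeta_1),\quad
\sum_t\zeta_tu_{t-k},\quad\sum_t\eps_tu_t\zeta_{t-k},\quad\sum_t\zeta_t\eps_{t-k}u_{t-k}
\end{equation}
are at most $\|g\|n^{1/8}\log^3n$ in modulus, and for all $\vartheta\in\Theta$,
\begin{equation}\label{eq:u4}
|S(\vartheta_0)-S(\vartheta)-\Gamma(g)|\le n^{-1/4}(\|g\|+\|g\|^2).
\end{equation}
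\end{lemma}

\begin{proof}
The quantities in \eqref{eq:u1} and the moduli of the sums in \eqref{eq:u3} are seminorms in $g$, and are always at most $Cn^2\|g\|$. By Lemma~\ref{lem:cover}(i), it suffices to bound them on a net of the unit ball of $\cR$ with mesh $n^{-3}$ and $n^C$ points. Lemma~\ref{lem:tail} with $x=C\log n$ gives \eqref{eq:u1}. It also bounds the first two sums in \eqref{eq:u3} by $C\|g\|\log n$, both for $g$ and for its truncations. Multiplying the first sum, with $\zeta=\eps$, by $h_k$ and adding over $k$ gives \eqref{eq:u2}.

The last two sums are martingales. Stop them when $|u_t|$ exceeds $Cn^{-3/8}\log n$. Their increments are then at most $C\log n$. On the single event $\sum_t\eps_t^4\le Cn$, which has high probability, their predictable variations are at most $Cn^{1/4}\log^2n$. Bernstein's inequality bounds each by $n^{1/8}\log^2n$, with failure probability $2\exp(-c\log^2n)$.

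Finally, the left side of \eqref{eq:u4} is at most
\[
2|y|_1(|g\eps|_\infty+|g^\top\eps|_\infty)+(2|y|+2|g\eps|+|gy|)\,|gy|.
\]
Here $|y|_1=O_p(1)$ and $|gy|\le Cn^{-1/2}|y|_1\|g\|$, so \eqref{eq:u1} completes the proof.
\end{proof}

\begin{lemma}\label{lem:chain}
Suppose that a fixed set $\cH$ of filters can be covered by $N'\eta^{-C}$ balls of radius $\eta$, for every $\eta\in(0,1]$. Let $\eta_0\in(0,1]$ and $C_1\log(2N'/\eta_0)\le x\le n^{1/20}$, with $C_1$ a large constant. There is a set $\cH_0\subset\cH$ of at most $CN'\eta_0^{-C}$ points such that, with probability at least $1-C\ee^{-x/2}$, every $h\in\cH$ has some $h'\in\cH_0$ with
\[
\Omega(h-h')\le C\eta_0x,\qquad\Omega(h')\le Cx\|h'\|.
\]
\end{lemma}

\begin{proof}
We use the standard chaining argument. Take nets $\cH_i\subset\cH$ of mesh $2^{-i}\eta_0$ for $0\le i\le\lceil2\log_2n\rceil$, and link each point of $\cH_i$ to a nearest point of $\cH_{i-1}$. Apply Lemma~\ref{lem:tail} at level $x$ to the points of $\cH_0$, and at level $x+Ci$ to the links of step $i$. The failure probabilities add up to at most $C\ee^{-x/2}$. Along a chain, the bounds add up to $C\sum_i2^{-i}\eta_0(x+Ci)\le C\eta_0x$. The last remainder is controlled by $\Omega(h)\le Cn^2\|h\|$.
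\end{proof}

\subsection{Upper bounds for the gain}

Let $\Lambda(x)=\log\E\ee^{x\eps_1}$, so that $\Lambda(x)=x^2/2+O(|x|^3)$ for $|x|\le n^{-1/8}$. For every bounded predictable sequence $u$, the variable
\[
W(u)=\exp\sum_{t\le n}\{u_t\eps_t-\Lambda(u_t)\}
\]
has mean one.

\begin{lemma}\label{lem:gain}
Let $\ell\to\infty$, $\ell=O(\log n)$, $N'\ge1$ and $\log N'=O(\ell)$. Suppose that a fixed set $\cH$ lies in the ball $\|h\|\le\ell^C$ and can be covered by $N'(\ell/\eta)^C$ balls of radius $\eta$, for every $\eta\in(0,1]$. Then
\[
\sup_{h\in\cH}\Gamma(h)\le2\log N'+O_p(\log\ell).
\]
\end{lemma}

\begin{proof}
Apply Lemma~\ref{lem:chain} with $x=\ell^2$ and with $\eta_0$ a sufficiently large negative power of $\ell$. With high probability, $\Gamma(h)=\Gamma(h')+o(1)$ uniformly in $h$, where $h'$ ranges over at most $N'\ell^{C}$ fixed filters and $V(h')\le\ell^C$. By Lemma~\ref{lem:tail}, all of them also satisfy $|h'\eps|_\infty\le n^{-1/3}$ with high probability. Then $\log W(-h'\eps)=\Gamma(h')/2+o(1)$. Markov's inequality for $\sum_{h'}W(-h'\eps)$ gives the result.
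\end{proof}

From now on, $\ell=\lambda$ if $d\ge1$. If $d=0$, we assume $m\to\infty$ and put $\ell=\log m$.

\begin{lemma}\label{lem:local}
With high probability, $\|\hg\|\le\ell^C$ and $\Gamma(\hg)\ge-o(1)$.
\end{lemma}

\begin{proof}
We first show that, for $g\in\cR$ and integers $1\le K\le n^{1/20}$,
\begin{equation}\label{eq:small}
\Prob\big(|g\eps|<cK^{-C_2}\|g\|\big)\le\ee^{-cK}
\end{equation}
with a constant $C_2\ge1$. Take $K$ consecutive time blocks of length $L=\lfloor n/K\rfloor$. Given the past, the part of $g\eps$ in a block is a constant vector plus a linear function of the innovations of that block. Its squared norm $Z$ has conditional mean at least
\[
\sum_{j<L}(L-j)g_j^2\ge\frac L2\sum_{j\le L/2}g_j^2\ge cK^{-C}\|g\|^2,
\]
by both parts of Lemma~\ref{lem:double}. Since fourth moments are bounded, $\E Z^2\le C(\E Z)^2$ conditionally. By the Paley--Zygmund inequality, $Z$ exceeds half its conditional mean with conditional probability at least $c$. Multiplying over the blocks gives \eqref{eq:small}.

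Every $g\in\cG$ satisfies $\|g\|\le n^C$, because $|1-bx|\ge c/n$ on $|x|=\ee^{-1/n}$. Consider a shell $\{g\in\cG:A\le\|g\|\le2A\}$ with $A\le n^C$, and put $K=\lceil A^\gamma\rceil$. Choose the constant $\gamma>0$ so small that $K^{C_2}\le\min(CA^{1/4},n^{1/20})$, and let $A\ge\ell^{2/\gamma}$. By \eqref{eq:N}, $\log N+\log A=o(K)$.

Apply Lemma~\ref{lem:chain} with $\eta_0=1$ and $x=K$, and apply \eqref{eq:small} to the points of $\cH_0$. Outside an event of probability $C\ee^{-cK}$, every $g$ in the shell satisfies
\[
|M(g)|\le CKA\le CA^{5/4},\qquad
V(g)\ge(cK^{-C_2}A-CK)^2\ge c\max(A^{3/2},n^{-1/10}A^2).
\]
Together with \eqref{eq:u4}, this gives $S(\vartheta)>S(\vartheta_0)$ on the shell. The failure probabilities over dyadic $A\ge\ell^{2/\gamma}$ have sum $o(1)$, which proves the first claim. The second follows from \eqref{eq:u4}.
\end{proof}

\subsection{Expansion of the test statistics}

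Put $\sigma_2^2=\mathrm{Var}(\eps_1^2)$, $\xi_t^{(1)}=\eps_t$ and $\xi_t^{(2)}=(\eps_t^2-1)/\sigma_2$. The second sequence is not used if $\kappa=1$. For a pair of sequences $w=(w^{(1)},w^{(2)})$, let $R(w)\in\mathbb R^{\kappa m}$ have entries $n^{-1/2}\sum_{t>k}w_t^{(r)}w_{t-k}^{(s)}$, where $(r,s)\in\mathcal A$ and $k\le m$. Suppose that
\begin{equation}\label{eq:cond}
\max_{t\le n}\Big|\sum_{i\le t}w_i^{(r)}\Big|=O^*(\sqrt n),\qquad
\frac{|w^{(r)}|^2}n=1+O^*(n^{-1/3}),\qquad|R(w)|^2=O^*(m).
\end{equation}
Then mean correction changes each entry of $R(w)$ by $O^*(n^{-1/2})$. The sample variances and the weights $(n+2)/(n-k)$ contribute factors $1+O^*(n^{-1/3})$. Since $m\le n^{3/5}$, the statistic computed from $w$ equals $|R(w)|^2+o_p(\sqrt m)$. Condition \eqref{eq:cond} holds for $w=\xi$ by the inequalities of Kolmogorov and Markov, so
\begin{equation}\label{eq:T0}
T_m^0=|R(\xi)|^2+o_p(\sqrt m).
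\end{equation}

The next lemma is a multicomponent version of a result of \cite{Hong}, and we follow his martingale method.

\begin{lemma}\label{lem:clt}
We have $T_m^0=\kappa m+O_p(\sqrt m)$. If $m\to\infty$, then $(T_m^0-\kappa m)/\sqrt{2\kappa m}$ converges in distribution to $\mathcal N(0,1)$.
\end{lemma}

\begin{proof}
For the original innovations, $\xi^{(1)}_t$ and $\xi^{(2)}_t$ are orthonormal and have four moments. Let $X_t$ have entries $n^{-1/2}\xi_t^{(r)}\xi_{t-k}^{(s)}\mathbf 1\{t>k\}$, and put $R_t=X_1+\dots+X_t$, with $R_t=0$ for $t\le0$. Then $R_n=R(\xi)$ and
\[
|R_t|^2=\sum_{i\le t}|X_i|^2+2\sum_{i\le t}\langle X_i,R_{i-1}-R_{i-m-1}\rangle+\sum_{i\le t}Y_i,\qquad Y_i=2\langle X_i,R_{i-m-1}\rangle .
\]
The first sum has mean $\kappa mt/n+O(m^2/n)$ and standard deviation $O(m/\sqrt n)$.

The second sum is a martingale. Its $i$th increment is a sum over $\mathcal A$ of the terms
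\[
n^{-1}\xi_i^{(r)}\sum_{k,l\le m}\xi_{i-k}^{(s)}\xi_{i-l}^{(r)}\xi_{i-l-k}^{(s)} .
\]
Products with $k\ne l$ are uncorrelated unless they have the same set $\{k,l\}$, and there are $m$ products with $k=l$. The increment thus has variance $O(m^2/n^2)$, and the second sum has variance $O(m^2/n)=o(m)$.

Let $\cF_i=\sigma(\eps_1,\dots,\eps_i)$. The $Y_i$ are martingale differences, and $X_i$ is independent of $\cF_{i-m-1}$. Hence
\[
\E(Y_i^2\mid\cF_{i-m-1})=\frac4n|R_{i-m-1}|^2,\qquad
\E Y_i^4\le\frac C{n^2}\E|R_{i-m-1}|^4\le\frac{Cm^2}{n^2},
\]
where the last step applies Burkholder's inequality to each coordinate. It follows that $\E\big||R_t|^2-\kappa mt/n\big|\le C\sqrt m$ for all $t\le n$. This proves the first claim.

If $m\to\infty$, it also gives $\sum_i\E(Y_i^2\mid\cF_{i-m-1})=2\kappa m+o_p(m)$. The differences $\E(Y_i^2\mid\cF_{i-1})-\E(Y_i^2\mid\cF_{i-m-1})$ are centered, and are uncorrelated at distances greater than $m$. Their sum has variance $O(m^3/n)=o(m^2)$. Since $\sum_i\E Y_i^4=o(m^2)$, the martingale central limit theorem applies.
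\end{proof}

\begin{lemma}\label{lem:expand}
We have $T_m=T_m^0+\Delta_m+2M(\hg^-)+o_p(\sqrt m)$.
\end{lemma}

\begin{proof}
Let $u=\hg\eps$ and $e=e(\widehat\vartheta)=\eps+u+y+\hg y$. By Lemma~\ref{lem:local} and \eqref{eq:u1},
\[
|u|=O^*(1),\qquad|u|_\infty=O^*(n^{-3/8}),\qquad|\hg y|=O^*(n^{-1/2}).
\]
Put $w^{(1)}=e$ and $w^{(2)}=(e^2-1)/\sigma_2$, with products of sequences taken entrywise. Then $w=\xi+w'+w''+w'''$, where
\[
w'=\Big(u,\frac{2\eps u+u^2}{\sigma_2}\Big),\qquad
w''=\Big(y,\frac{2\eps y+y^2}{\sigma_2}\Big),\qquad|w'''|=O^*(n^{-3/8}).
\]
H\"older's inequality gives
\[
|\eps u|^2\le\Big(\sum_t\eps_t^8\Big)^{1/4}|u|_\infty^{1/2}|u|^{3/2}=O^*(n^{1/16}),
\]
so all three perturbations have norm $O^*(n^{1/32})$. We expand each sum $\sum_tw_t^{(r)}w_{t-k}^{(s)}$. The following bounds are uniform in $k$.
\begin{itemize}
\item A product of two perturbations contributes $O^*(n^{1/16})$.
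\item A product of $\xi$ with $w'''$ or with $u^2$ contributes $O^*(n^{1/8})$, by the Cauchy--Schwarz inequality.
\item A product of $\xi$ with $u$ or with $\eps u$ contributes $O^*(n^{1/8})$, by \eqref{eq:u3}, apart from the term $(n-k)\hg_k\E(\eps_1\zeta_1)$. That term is $(n-k)\hg_k$ in the block $(1,1)$ and is negligible in the block $(1,2)$, where $\E\eps_1^3=O(n^{-5/8})$.
\end{itemize}
The products of $\xi$ with $w''$ form vectors indexed by $k\le m$. By Minkowski's inequality, their norms are at most $\sum_t|w_t''|(\sum_{i\le t+m}|\xi_i|^2)^{1/2}=O_p(\sqrt m)$, since $y$ decays geometrically.

Thus $R(w)$ is obtained from $R(\xi)$ by adding $\sqrt n\,\hg_k$ to the entries of the block $(1,1)$, and then adding an error of norm $O^*(\sqrt m\,n^{-3/8})=O^*(n^{-3/40})$. Therefore
\[
|R(w)|^2=|R(\xi)|^2+2M(\hg^-)+\Delta_m+o_p(\sqrt m).
\]
The same bounds, together with $|\eps u|_1\le|\eps||u|$, verify \eqref{eq:cond} for $w$. Now use \eqref{eq:T0}.
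\end{proof}

\subsection{Proof of Theorem \ref{thm:infl}(i)}

Consider the $g\in\cG$ with $\|g\|\le\ell^C$. For these, $|g^-|_1=O^*(\sqrt{m/n})$. By \eqref{eq:u2}, both $V(g^-)$ and $V(g^-,g)$ equal $n|g^-|^2+o_p(1)$, uniformly. Hence
\begin{equation}\label{eq:split}
\Gamma(g)=\Gamma(g^+)-n|g^-|^2-2M(g^-)+o_p(1).
\end{equation}

We have $\|g\|_{1/m}\le\|g\|_{1/n}$ and $\|g^-\|\le\ee\sqrt n\,\|g\|_{1/m}$. By Lemma~\ref{lem:cover}(i) with $s=1/m$, the filters $g^-$ can therefore be covered by $(Cm\ell/\eta)^C$ balls of radius $\eta$. Fix $\tau\in(0,1)$, and apply Lemma~\ref{lem:gain} to the filters $\pm\tau g^-$, with $\ell+\log m$ in place of $\ell$. This gives
\begin{equation}\label{eq:cross}
2|M(\hg^-)|\le\tau\Delta_m+O_p\{\log(m\ell)\}.
\end{equation}

Next, let $\cG'\subset\cG$ be a fixed set of complexity $N'$, with $\log N'=O(\ell)$. The map $g\mapsto g^+$ is a contraction, so Lemma~\ref{lem:gain} applies to the image of $\{g\in\cG':\|g\|\le\ell^C\}$. With \eqref{eq:split} and \eqref{eq:cross}, we obtain
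\begin{equation}\label{eq:key}
\Gamma(\hg)+(1-\tau)\Delta_m\le2\log N'+O_p\{\log(m\ell)\}\qquad\text{on the event }\hg\in\cG'.
\end{equation}
Take $\cG'=\cG$, and use \eqref{eq:N} and Lemma~\ref{lem:local}. Since $\log(m\ell)=o(\sqrt m+\lambda)$ and $\tau$ is arbitrary, we get the stated bound for $\Delta_m$. Then \eqref{eq:cross} gives $M(\hg^-)=o_p(\sqrt m+\lambda)$, and Lemma~\ref{lem:expand} gives the expansion. \qed

\subsection{The gain from fitting noise}

Assume now that $d\ge1$, and put $J=\max(1,\lfloor d/2\rfloor)$. For $|a|<1$, let
\[
v_a=c_a^{-1}\sum_{j\ge1}\mathrm{Re}(a^j)x^j,
\]
where $c_a>0$ is chosen so that $|v_a|=1$. This rational filter has degree one for real $a$ and degree two otherwise. We use $a=1-s$ if $d=1$. We use $|a|=1-s$ and $\arg a\in[\pi/4,3\pi/4]$ if $d\ge2$. For small $s$, summation of geometric series gives
\[
c_a^2\asymp1/s,\qquad|v_a|_\infty\le C\sqrt s,\qquad|v_a|_1\le C/\sqrt s .
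\]
It also gives $|\langle v_a,v_{a'}\rangle|\le2\sqrt{s'/s}$ for real points with $s'\le s$, and $|\langle v_a,v_{a'}\rangle|\le Cs/|\arg a-\arg a'|$ for complex points of equal modulus.

\begin{lemma}\label{lem:noise}
Suppose that the true inverse roots have modulus at most $\varrho<1$, and that $\psi=\theta_0/\phi_0-1$ satisfies $n|\psi|^2\le2\lambda$. Then $\Gamma(\hg)\ge\lambda-n|\psi|^2-o_p(\lambda)$.
\end{lemma}

\begin{proof}
Fix $\eta\in(0,1/4)$. If $d=1$, take the $N_1=\lfloor(\log n)/(2\lambda)\rfloor$ points $a_j=1-\ee^{-j\lambda}$. If $d\ge2$, take points $a_j$ of modulus $1-n^{\eta-1}$ whose arguments are spaced by $n^{2\eta-1}$, and divide them into $J$ groups of $N_1\asymp n^{1-2\eta}$ points. Put
\[
h_j=n^{-1/2}v_{a_j},\qquad M_j=M(h_j),\qquad\beta^2=2(1-\eta)\log N_1 .
\]
Then $J\beta^2\ge(1-3\eta)\lambda$ for large $n$. On $\cE$, the bounds \eqref{eq:u1} and \eqref{eq:u2} and the estimates for $v_a$ give, uniformly in $j$ and $l$,
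\begin{equation}\label{eq:orth}
|h_j\eps|_\infty\le n^{-1/3},\qquad V(h_j,h_l)=\mathbf 1\{j=l\}+o(1/\lambda).
\end{equation}

We show by a truncated second moment argument that, with high probability, each group contains some $j$ with $M_j\ge\beta-\sqrt\beta$. Let $u^j_t=(h_j\eps)_t$ if this is at most $n^{-1/3}$ in modulus and $\sum_{i\le t}(h_j\eps)_i^2\le2$, and let $u_t^j=0$ otherwise. This sequence is predictable and equals $h_j\eps$ on $\cE$. Put $W_j=W(\beta u^j)$. Then $\E W_j^2\le\ee^{C\beta^2}\le n^C$. If $C'$ in Lemma~\ref{lem:unif} is large, the Cauchy--Schwarz inequality gives $\E(W_j\mathbf 1_{\cE})\to1$, uniformly in $j$.

By \eqref{eq:orth}, the following relations hold on $\cE$, with $l\neq j$:
\begin{gather*}
W_j=\exp\{\beta M_j-\beta^2/2+o(1)\},\qquad W_jW_l=\{1+o(1)\}W(\beta u^j+\beta u^l),\\
W_j\mathbf 1\{\pm(M_j-\beta)>\sqrt\beta\}\le\ee^{-\beta/2+o(1)}\,W\big((\beta\pm\sqrt\beta)u^j\big).
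\end{gather*}
Let $Z$ be the average over one group of $W_j\mathbf 1_{\cE}\mathbf 1\{|M_j-\beta|\le\sqrt\beta\}$. Since every $W(\cdot)$ has mean one, we find
\[
\E Z\to1,\qquad\E Z^2\le1+o(1)+N_1^{-1}\exp\{\beta^2/2+\beta^{3/2}+o(1)\}\to1 .
\]
Thus $Z\to1$ in probability, which proves the claim.

Choose one such $j$ in each group, and let $f=-\beta\sum h_j$ be the sum over the chosen indices. By \eqref{eq:orth}, $\Gamma(f)\ge J\beta^2-o(\lambda)$. The function $1+f$ is a ratio of polynomials of degree at most $d$. It has no poles in the closed unit disc, and no zeros there because $|f|_1\to0$. Hence $1+f=\phi/\theta$ for some $\vartheta\in\Theta$, whose filter \eqref{eq:g} is $g=f+\psi+f\psi$.

We have $|\psi_j|\le C|\psi|\varrho_1^j$, so $|\psi|_1=O(\sqrt{\lambda/n})$ and $\|f\psi\|=O^*(n^{-1/2})$. By \eqref{eq:u1}, the term $f\psi$ changes the gain by $o_p(1)$. By \eqref{eq:u2},
\[
V(\psi)=n|\psi|^2+o_p(1),\qquad|V(\psi,f)|\le n|\psi|_1|f|_\infty+o_p(1)=o_p(\lambda).
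\]
Also $M(\psi)=O_p(\sqrt\lambda)$. Therefore $\Gamma(g)\ge(1-3\eta)\lambda-n|\psi|^2-o_p(\lambda)$. By \eqref{eq:u4} and Lemma~\ref{lem:local}, $\Gamma(\hg)\ge\Gamma(g)-o_p(1)$. Let $\eta\downarrow0$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:infl}(ii)}

We prove the result with $2\delta$ in place of $\delta$. We choose a small $\tau>0$ and then $r<1$ close to one, with $1-r\le\tau^2$. Constants that multiply $\tau$ below do not depend on $\tau$ or $r$.

If $d=1$, let $a_1=r$. If $d\ge2$, let $a_1,\dots,a_J$ have modulus $r$ and fixed distinct arguments in $[\pi/4,3\pi/4]$. Write $v_i=v_{a_i}$, and take $r$ so large that $|\langle v_i,v_j\rangle|\le\tau$ for $i\ne j$. Define the true model by
\[
\frac{\theta_0}{\phi_0}=1+\psi,\qquad\psi=\frac{\beta_0}{\sqrt n}\sum_{i=1}^Jv_i,\qquad J\beta_0^2=(1-\delta)\lambda,
\]
where $\phi_0$ is the common denominator of the $v_i$. Both polynomials have degree at most $d$, and $\theta_0\to\phi_0$. Hence we may take $\varrho=(1+r)/2$. Lemma~\ref{lem:noise} gives
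\begin{equation}\label{eq:low}
\Gamma(\hg)\ge(\delta-C\tau)\lambda-o_p(\lambda).
\end{equation}

Say that $a_i$ is \emph{approached} if some inverse root $b$ of the fitted polynomial $\widehat\chi$ satisfies
\[
\frac{(1-r^2)(1-|b|^2)}{|1-a_ib|^2}\ge\tau^2 .
\]
Since $|1-a_ib|\ge\max(1-r,\,1-|b|,\,|b-\bar a_i|)$, such a root has
\[
1-|b|\ge\tau^2(1-r)/4,\qquad|b-\bar a_i|\le4(1-r)/\tau^2 .
\]
If $d\ge2$ and $r$ is close to one, different approached points thus use different conjugate pairs of $\widehat\chi$. Let $I$ be the number of approached points. By Lemma~\ref{lem:cover}(ii), on the event $I=i$ the filter $\hg$ lies in a fixed set whose complexity $N'$ satisfies
\begin{equation}\label{eq:drop}
2\log N'\le(1-i/J)\lambda+o(\lambda).
\end{equation}
This holds for $d=1$ as well.

We next show that the signal at a point that is not approached stays in the residuals. Put $m_0=\lceil\lambda\rceil$ and $s=2C_0/m_0\to0$. By \eqref{eq:key}, $\Delta_{m_0}\le2\lambda$ with high probability. Lemma~\ref{lem:double} then gives $n\|\hg\|_{s/2}^2\le4\lambda$. By \eqref{eq:sup}, $|\hg(x)|+|\psi(x)|=O^*(n^{-1/2})$ on the disc $|x|\le\ee^{-s}$.

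Let $F=\widehat\phi/\widehat\theta-1$ if $\chi=\theta$, and $F=\widehat\theta/\widehat\phi-1$ if $\chi=\phi$. In both cases $F$ has denominator $\widehat\chi$, and on this disc
\[
F=\pm(\hg-\psi)+O^*(1/n),\qquad\text{so that}\qquad n\|F\|_s^2\le25\lambda .
\]
Apply Lemma~\ref{lem:eval} with $k=p+q$, adding inverse roots equal to zero. If $a_i$ is not approached, we get $\sqrt n\,|F(a_i)|/c_{a_i}\le C\tau\sqrt\lambda$ for large $n$. Now $\langle h,v_i\rangle=\mathrm{Re}\,h(a_i)/c_{a_i}$, and $\sqrt n\,|\hg^+(a_i)|=o(\sqrt\lambda)$ whenever $m\to\infty$. Consequently,
\[
\big|\sqrt n\,\langle\hg^-,v_i\rangle-\beta_0\big|\le C\tau\sqrt\lambda .
\]
The Gram matrix of the $v_i$ is within $C\tau$ of the identity. For every $m\to\infty$, it follows that with high probability
\begin{equation}\label{eq:misfit}
\Delta_m\ge(1-I/J)(1-\delta)\lambda-C\tau\lambda .
\end{equation}

Insert \eqref{eq:drop} and \eqref{eq:misfit} in \eqref{eq:key}, with $m=m_0$. This gives
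\[
\Gamma(\hg)\le\{\delta(1-I/J)+C\tau\}\lambda+o_p(\lambda).
\]
If $\tau$ is small enough, comparison with \eqref{eq:low} shows that $I=0$ with high probability. Then \eqref{eq:misfit} gives $\Delta_m\ge(1-2\delta)\lambda$.

It remains to bound $\Delta_{p+q}$. The polynomial
\[
U=\widehat\phi\,\theta_0-\widehat\theta\,\phi_0=\hg\,\widehat\theta\,\phi_0
\]
has degree at most $p+q$, so its coefficients are at most $C(\Delta_{p+q}/n)^{1/2}$ in modulus. Write $\theta_0-\phi_0=n^{-1/2}\beta_0P_0$, where $P_0$ is a fixed polynomial with $P_0(1/a_1)\ne0$. If $\chi=\phi$, let $x_n=1/a_1$. If $\chi=\theta$, let $x_n$ be a zero of $\theta_0$ that tends to $1/a_1$. In both cases,
\[
U(x_n)=n^{-1/2}\beta_0P_0(x_n)\widehat\chi(x_n).
\]
When $I=0$, the inverse roots of $\widehat\chi$ stay a fixed distance from $\bar a_1$, and by conjugation from $a_1$. Thus $|\widehat\chi(x_n)|\ge c$, and $\Delta_{p+q}\ge c\lambda$. \qed

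\subsection{Proof of Theorem \ref{thm:size}}

The critical value is $\kappa m+O(\sqrt m)$. If $m\to\infty$, it equals $\kappa m+\Phi^{-1}(1-\alpha)\sqrt{2\kappa m}+o(\sqrt m)$.

Theorem~\ref{thm:infl}(i) holds along every sequence of true parameters. With Lemma~\ref{lem:clt}, it proves (c), and it gives $\limsup\alpha_n\le\Phi\{\nu-\Phi^{-1}(1-\alpha)\}$ for finite $\nu$. For $0<\nu<\infty$, the sequence in Theorem~\ref{thm:infl}(ii) gives
\[
\liminf\alpha_n\ge\Phi\{(1-\delta)\nu-\Phi^{-1}(1-\alpha)\},
\]
and $\delta$ is arbitrary. If $p+q\le m=o(\lambda^2)$, the same sequence gives $T_m\ge\kappa m+c\lambda-o_p(\lambda)$. This proves (b), and also (a) for $\nu=\infty$. The equivalence follows by passing to subsequences. The statements for (S) follow because Theorem~\ref{thm:infl} covers both schemes. \qed

\subsection{Proof of Theorem \ref{thm:mc}}

Here $d=p=q$ and $\chi=\theta$. Let $K=\lambda^{C_3}$, where the constant $C_3$ is chosen below. Let $\cG'$ be the set of filters \eqref{eq:g} for which $\theta$ has an inverse root of modulus at most $1-1/K$. Since $d\le2$, Lemma~\ref{lem:cover}(ii) shows that its complexity satisfies $\log N'=O(\log\lambda)$, whatever the true parameter. By \eqref{eq:key},
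\begin{equation}\label{eq:fast}
\Gamma(\hg)+\Delta_m/2\le o_p(\lambda)\qquad\text{on the event }\hg\in\cG'.
\end{equation}
Lemma~\ref{lem:noise} gives $\Gamma(\hg)\ge(1-c_0)\lambda-o_p(\lambda)$. With high probability, therefore, all inverse roots of $\widehat\theta$ have modulus greater than $1-1/K$.

Put $s=n^{-1/2}$. Suppose that $f=\phi/\theta-1$ satisfies $\sqrt n\,\|f\|_s\le\lambda^C$, and that all $d$ inverse roots of $\theta$ have modulus greater than $1-1/K$. Lemma~\ref{lem:eval} with $k=d$ gives
\begin{equation}\label{eq:slow}
n\max_{|a|=1-1/(2m)}|f(a)|^2\le C\lambda^{2C}m^2(K^{-1}+s)\le1,
\end{equation}
provided that $C_3$ is large. By Parseval's identity, any filter that is $O(n^{-1/2})$ on this circle has $n|f^-|^2=O(1)$.

By Lemma~\ref{lem:local}, \eqref{eq:slow} applies to $\widehat f=\widehat\phi/\widehat\theta-1=(\hg-\psi)/(1+\psi)$. Hence $\hg-\psi=\widehat f(1+\psi)$ is $O(n^{-1/2})$ on the circle, and $\Delta_m=n|\psi^-|^2+O_p(\sqrt\lambda)$. Theorem~\ref{thm:infl}(i) and Lemma~\ref{lem:clt} give the expansion of $T_m$. The numerator $\psi\phi_0$ of $\psi$ has degree at most $d\le m$, so it is determined by $\psi^-$. It follows that $|\psi^-|\ge c|\psi|$. Thus $T_m\ge\kappa m+c\lambda$ with high probability.

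For the simulated series, take any deterministic sequence of true parameters $(\phi^*,\theta^*)$ such that $f^*=\phi^*/\theta^*-1$ meets the two conditions preceding \eqref{eq:slow}. We have just seen that $\widehat\vartheta$ meets them with high probability. The simulated series follows scheme (Z), so all our bounds apply to it. Let $f=\phi/\theta-1$ be its fitted filter, so that $1+\hg=(1+f)/(1+f^*)$ for this series.

If $\hg\in\cG'$, then \eqref{eq:fast} and Lemma~\ref{lem:local} give $\Delta_m=o_p(\lambda)$. Otherwise, we write $f=\hg+f^*(1+\hg)$. Lemma~\ref{lem:local} and \eqref{eq:sup} give $\sqrt n\,\|f\|_s\le\lambda^C$, with an exponent that does not depend on $C_3$. Then \eqref{eq:slow} applies to both $f$ and $f^*$, and $\hg=(f-f^*)/(1+f^*)$ has $\Delta_m=O(1)$.

In either case, Theorem~\ref{thm:infl}(i) and Lemma~\ref{lem:clt} give $T_m^*=\kappa m+o_p(\lambda)$. Since the sequence $(\phi^*,\theta^*)$ was arbitrary, the conditional $1-\alpha$ quantile of $T_m^*$ is $\kappa m+o_p(\lambda)$. The chi-square quantile is $\kappa m+o(\lambda)$. Both tests therefore reject with probability tending to one. \qed

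\end{document}
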